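# On the Limits of Super Transfer with Localized Discrepancy

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Long, Wang and Jordan (2020) introduced the $\gamma$-boosted localized discrepancy for domain adaptation. When it vanishes in a realizable problem, $n$ source labels give target error $O((\ln n/n)^\gamma)$, and their theory puts no ceiling on $\gamma$. We find the ceiling when the candidate labelings vary continuously on the target. For hypothesis spaces of VC dimension $d\ge2$, the boosted discrepancy can vanish if and only if $\gamma<d$. No other discrepancy or algorithm extends this range: for every source distribution and every learner, the rate $O((\ln n/n)^d)$ holds only on a negligible set of labelings. An example matches this lower bound up to a power of $\ln\ln n$. The proof is a Sard theorem for VC classes, based on a Brunn–Minkowski type inequality for the expected number of label patterns.

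## 1 Introduction

In domain adaptation, a classifier is trained with labels from a source distribution and evaluated on a target distribution. A source label can be worth more than a target label. Hanneke and Kpotufe (2019) named this effect *super transfer*. In their example the source density has a pole at the true threshold, and the target error decays like an arbitrarily high power of $1/n$. That source is tailored to a single labeling.

Zhang et al. (2020) brought super transfer into discrepancy theory. Their boosted discrepancy compares target disagreement with the $\gamma$-th power of source disagreement, over all pairs of hypotheses with small source error. If it vanishes, one source gives the rate $(\ln n/n)^\gamma$ for a whole neighborhood of labelings. Their bounds are stated for every $\gamma\ge1$, which leaves open which exponents can occur.

On a class with two hypotheses the error can decay exponentially, so some richness must be assumed. We assume only that the labelings can vary continuously on the target. We make no assumption on the source, which may be designed with full knowledge of the target marginal and the hypothesis space.

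Our contributions, for VC dimension $d\ge 2$, are the following.

- **A lower bound for every source.** No learner attains $O((\ln n/n)^d)$ throughout a continuous family of labelings, even if it is improper and knows both marginals. The boosted discrepancy on such a family is positive for all $\gamma\ge d$.
- **A matching example.** On one connected class of VC dimension $d$, the boosted discrepancy vanishes at small radii for every $\gamma<d$. Empirical risk minimization attains $(\ln n/n)^d(\ln\ln n)^{2d}$ there. Both the power of $n$ and the power of $\ln n$ in the lower bound are therefore optimal. For linear classifiers and ReLU networks with freely varying parameters, the limit drops to $1/n$.
- **A Sard theorem for VC classes.** Haussler's packing bound excludes only rates $o(n^{-d})$. We reach the critical exponent and the logarithm by showing that super transfer uses up a definite amount of a bounded volume at every scale.

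Section 2 fixes notation. Section 3 states the lower bounds, Section 4 gives the examples, and Section 5 presents the Sard theorem. The appendix contains all proofs.

## 2 Preliminaries

Let $P$ and $Q$ be source and target distributions on $\mathcal X\times\{0,1\}$, with marginals $P_X$ and $Q_X$. Let $\mathcal H$ be a class of binary classifiers, and let $\mathrm{err}$ denote expected 0-1 loss. Write
$$\rho_P(h,h')=P_X(h\ne h'),\qquad \rho_Q(h,h')=Q_X(h\neq h').$$
Zhang et al. (2020) define $\mathcal H_r=\{h\in\mathcal H:\mathrm{err}_P(h)\le r\}$ and
$$\mathrm{disc}^\gamma_{\mathcal H_r}(P,Q)=\sup_{h,h'\in\mathcal H_r}\big(\rho_Q(h,h')-\rho_P(h,h')^\gamma\big).$$
This is nonnegative when $\mathcal H_r\neq\emptyset$. With $\lambda=\min_{h\in\mathcal H}(\mathrm{err}_P(h)+\mathrm{err}_Q(h))$, they show for $\gamma\ge1$, $\lambda<r<1/2$ and $h\in\mathcal H_r$ that
$$\mathrm{err}_Q(h)\le 2^{\gamma-1}\mathrm{err}_P(h)^\gamma+\mathrm{disc}^\gamma_{\mathcal H_r}(P,Q)+\lambda. \tag{1}$$
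If the last two terms vanish and $\mathcal H$ has finite VC dimension, source empirical risk minimization has target error $O((\ln n/n)^\gamma)$.

A *learner* maps $n$ i.i.d. labeled source points to a classifier $\hat h_n$, for each $n$. It may be randomized and improper. It may also depend on $\mathcal H$, $P_X$ and $Q_X$, so it can simulate any amount of unlabeled data. When both domains are labeled by $h\in\mathcal H$, its risk is
$$R_n(h)=\mathbb E\,\rho_Q(\hat h_n,h).$$
We assume the usual measurability conditions. The letters $c,C$ denote positive constants that depend only on $d$ and may change from line to line.

## 3 The Limit of Super Transfer

Any polynomial rate is possible at a single labeling, so a lower bound must allow exceptions.

**Definition 3.1 (Thin Sets and Continuous Families).** A set $A\subset\mathcal H$ is *thin* if $\{\rho_Q(h,h_0):h\in A\}$ has Lebesgue measure zero for every classifier $h_0$. It is a *continuous family* if it is connected under $\rho_Q$ and has positive $\rho_Q$-diameter.

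Subsets and countable unions of thin sets are thin. A continuous family is never thin, because the distances to one of its members fill an interval of positive length. For thresholds under a uniform target, a thin set is a Lebesgue null set of thresholds.

**Theorem 3.2 (Lower Bound for Every Source).** *Let $\mathcal H$ have VC dimension at most $d$, where $d\geq 2$. For all marginals $P_X,Q_X$ and every learner, the set*
$$\{h\in\mathcal H: R_n(h)=O((\ln n/n)^d)\}$$
*is thin. In particular, every continuous family in $\mathcal H$ contains a labeling $h$ with*
$$\limsup_{n\to\infty}\ (n/\ln n)^d\,R_n(h)=\infty .$$

The implied constant may depend on $h$, and the hard labeling does not change with $n$. Since the theorem concerns the risk itself, it constrains every valid upper bound, including bounds whose radius and exponent are chosen from data.

**Theorem 3.3 (Lower Bound for the Boosted Discrepancy).** *Let $\mathcal H$ have VC dimension at most $d$, where $d\ge2$, and let $P,Q$ be arbitrary. If $\gamma\ge d$ and $\mathcal H_r$ is not thin, then $\mathrm{disc}^\gamma_{\mathcal H_r}(P,Q)>0$.*

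For such $\gamma$ and fixed $r$, the right side of (1) stays bounded away from zero however many labels are collected.

**Remark 3.4.** A class of VC dimension $d$ has $t$-packing numbers $O(t^{-d})$ (Haussler, 1995). By the counting argument used for Proposition 4.4, this makes the labelings with $R_n(h)=o(n^{-d})$ thin and covers $\gamma>d$ in Theorem 3.3. It does not decide $\gamma=d$ or exclude the rate $n^{-d}$. For $d=1$ nothing more is true, since thresholds with $P=Q$ attain $1/n$. The extra logarithms appear only from dimension two on.

## 4 Comparison between Hypothesis Spaces

### 4.1 Attaining Every Exponent below the VC Dimension

Our example adapts the curves of Osgood (1903), Whitney (1935), and Besicovitch and Schoenberg (1961). The source sees $d$ thresholds and the target sees one more, which is a function of the first $d$. We make this function monotone, so that the target threshold does not raise the VC dimension.

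**Example 4.1 (Linked Thresholds).** Let $d\ge2$ and $\theta_k=1/((k+3)\ln^2(k+3))$ for $k\ge0$. We build closed boxes, each with an attached interval. The level-0 box is $[0,1]^d$, with interval $[0,1]$.

From a level-$k$ box, remove the open central slab of relative width $\theta_k$ perpendicular to coordinate $1+(k\bmod d)$. The lower child receives the left half of the interval and the upper child receives the right half. The *bridge* of the box is the segment from the top corner (coordinatewise maximum) of the lower child to the bottom corner of the upper child.

Let $\Gamma$ consist of all bridges and all points that lie in a box of every level. On the bridge of a box, let $\varphi$ equal the midpoint of its interval. At a point lying in a box of every level, let $\varphi$ be the common point of the attached intervals.

Take $\mathcal X=\{0,\dots,d\}\times(0,1)$. Let $P_X$ be uniform on $\{1,\dots,d\}\times(0,1)$ and $Q_X$ uniform on $\{0\}\times(0,1)$. Let $\mathcal H=\{h_z:z\in\Gamma\}$, where
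$$h_z(i,s)=\mathbf 1[s\le z_i],\qquad z_0=\varphi(z).$$

The target task is ordinary threshold learning. The embedding $(i,s)\mapsto e_i/s$ turns $\mathcal H$ into a family of linear classifiers on $\mathbb R^{d+1}$.

**Theorem 4.2 (Nearly Fastest Super Transfer).** *In Example 4.1, $\mathcal H$ has VC dimension $d$, is a continuous family, and is also connected under $\rho_P$. Let both domains be labeled by any $h\in\mathcal H$.*

*(a) For every $\gamma\in[1,d)$ there is $r_\gamma>0$, independent of $h$, such that $\mathrm{disc}^\gamma_{\mathcal H_r}(P,Q)=0$ for all $r\le r_\gamma$.*

*(b) For $n\ge3$, every learner that returns a consistent member of $\mathcal H$ satisfies*
$$R_n(h)\le C\,(\ln n/n)^d(\ln\ln n)^{2d}.$$

Together with Section 3, this classifies the possible exponents.

**Corollary 4.3 (Exact Thresholds).** *Fix $d\ge2$, and range over all classes of VC dimension $d$ and all distributions.*

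*(a) For $\gamma\ge1$, the $\gamma$-boosted discrepancy can vanish on a localized space containing a continuous family if and only if $\gamma<d$.*

*(b) A rate $O(n^{-\gamma}\ln^\beta n)$ can be attained throughout a continuous family if and only if $\gamma<d$, or $\gamma=d$ and $\beta>d$.*

### 4.2 Linear Classifiers and Networks

Example 4.1 relies on the fractal shape of $\Gamma$. Along a regular path the limit is lower, and a counting argument finds it.

**Proposition 4.4 (Paths with Few Label Changes).** *Let $(h_u)_{u\in[0,1]}$ be hypotheses such that, for every $x$, the map $u\mapsto h_u(x)$ changes value at most $b\geq 1$ times.*

*(a) For all marginals and every learner, $\{h_u:R_n(h_u)=o(1/n)\}$ is thin.*

*(b) If the path is $\rho_Q$-continuous and lies in $\mathcal H_r$, then for all $\gamma>1$,*
$$\mathrm{disc}^\gamma_{\mathcal H_r}(P,Q)\ge\Big(\frac{\rho_Q(h_0,h_1)}{8b}\Big)^{\gamma/(\gamma-1)}.$$

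A segment in the parameter space of linear classifiers has $b=1$. The output of a ReLU network is piecewise polynomial along a segment, so $b$ is bounded in terms of the architecture.

For example, consider all halfspaces under two marginals with densities, the target density being positive. For any $r>\lambda$, a short translation of a good halfspace stays in $\mathcal H_r$. The boosted discrepancy is then positive for every $\gamma>1$.

## 5 A Sard Theorem for VC Classes

From now on $d\ge2$ and $\rho=\rho_P$. Put $\omega(t)=(t\ln(e/t))^d$ for $0<t\le1$, and $\omega(0)=0$. This function increases from $0$ to $1$. Both theorems of Section 3 follow from the next statement.

**Theorem 5.1 (Sard Theorem).** *Let $A$ have VC dimension at most $d$, and let $f:A\to\mathbb R$ satisfy*
$$|f(h)-f(h')|\le\omega(\rho(h,h'))\qquad\text{for all }h,h'\in A. \tag{2}$$
*Then $f(A)$ has Lebesgue measure zero.*

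In Example 4.1, the boxes keep a positive total volume because $\sum\theta_k<\infty$. Condition (2) would require slabs of relative width about $1/k$, which would exhaust the cube. A general VC class has no ambient cube, so we need a substitute for volume.

### 5.1 Volume Inequalities

Let $B$ be a finite nonempty class of VC dimension at most $d$. A sample $S$ divides $B$ into *cells*, the sets of hypotheses with the same labels on $S$. Write $B|_S$ for the set of these label patterns, or *traces*.

For real $n>0$, let $S_n$ be a list of $\mathrm{Poisson}(n)$ many independent points from $P_X$. Repeated points count as different coordinates. Define
$$F_B(n)=\mathbb E\big|B|_{S_n}\big|,\qquad V_B(n)=F_B(n)/n^d .$$
The quantity $V_B(n)$ plays the role of the volume of the $1/n$-neighborhood of $B$.

For $W\subset\{0,1\}^S$, let $\mathrm{sh}(W)$ be the number of subsets of $S$ shattered by $W$, with $\mathrm{sh}(\emptyset)=0$. The *excess* $\mathrm{ex}(W)=\mathrm{sh}(W)-|W|$ is nonnegative (Pajor, 1985).

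**Proposition 5.2 (Volume Inequalities).** *Let $n,s>0$, and let $S'_s$ be a Poisson sample independent of $S_n$. Then*
$$\mathbb E\sum_{U\text{ cell of }S_n}\mathrm{ex}(U|_{S'_s})\le (n+s)^d\big(V_B(n)-V_B(n+s)\big). \tag{3}$$
*In particular, $V_B$ is nonincreasing. Moreover,*
$$V_B(n)^{1/d}\ge V_B(2n)^{1/d}+\frac1{64dn}. \tag{4}$$

Inequality (4) has the form of the Brunn–Minkowski inequality for neighborhoods of a set in $\mathbb R^d$.

### 5.2 Oscillation within Cells

We will cut $B$ according to the value of $f$ and apply (4) to each part. Cells shared between parts are then counted repeatedly. To control this, let $\mathrm{osc}(U)=\max_Uf-\min_Uf$ and
$$\mathrm{Osc}_B(n)=\mathbb E\sum_{U\text{ cell of }S_n}\mathrm{osc}(U),\qquad \eta_k=\frac1{k\ln k\ln\ln k}.$$

**Proposition 5.3 (Oscillation Costs Volume).** *Let $k$ be sufficiently large in terms of $d$, and put $n=2^k$ and $j=\lceil10(d+3)\ln k\rceil$. Suppose that $f$ satisfies (2) on $B$, that $F_B(n)\le k^{2d+3}$, and that $\mathrm{osc}(B)\le k^{2d+2}n^{-d}$. Then*
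$$\eta_k^d\,\mathrm{Osc}_B(n)\le\frac{V_B(n)-V_B(2^jn)}{j+1}+\frac{V_B(n)}{k^2}.$$

Under (2), the function $f$ can change appreciably only across pairs that have no approximate midpoint. Such pairs create excess, and excess costs volume by (3). Volume is therefore spent whether or not the parts overlap. The cost at scale $2^{-k}$ is of order $\eta_k$, and $\sum_k\eta_k=\infty$.

## 6 Related Work

**Theory for Domain Adaptation.** Discrepancy bounds go back to Ben-David et al. (2010) and Mansour et al. (2009). The localized and boosted versions are due to Zhang et al. (2020). Wang and Mao (2024) extend localization to $f$-divergences and obtain fast rates.

Hanneke and Kpotufe (2019) prove minimax lower bounds for transfer exponents outside the super transfer range. Hanneke and Kpotufe (2024) determine minimax rates in terms of general moduli of transfer. Those results fix a degree of relatedness and find the worst pair of distributions that has it. Our lower bound holds for every pair, and limits how favorable the relatedness can be. Its form follows Le Cam's (1953) theorem that superefficiency is confined to a null set.

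**Geometry and Combinatorics.** The Euclidean models for Theorem 5.1 and Example 4.1 are the theorem of Sard (1942) and the example of Whitney (1935). The closest work is that of Besicovitch and Schoenberg (1961), who found the critical Hölder exponent two for functions on plane arcs; see also Norton (1989). Their arguments use the surrounding Euclidean space.

Our tools include the edge bound of Haussler, Littlestone and Warmuth (1994), the shifting and weighting arguments of Haussler (1995), and Pajor's inequality. Expected trace counts are also combined with the edge bound in arXiv:2612.37345. Lemma C.4 is a quantitative form of the fact that classes with zero excess are isometric in the cube (Lawrence, 1983; Bandelt et al., 2006). To our knowledge, inequality (4) and Theorem 5.1 are new.

## 7 Conclusion

On continuous families of VC dimension $d\ge2$, the super transfer rate $(\ln n/n)^\gamma$ is possible exactly for $\gamma<d$. On a suitable class, the boosted localized discrepancy certifies this entire range. Our lower bound holds along infinitely many sample sizes, and the example exceeds it by a factor $(\ln\ln n)^{2d}$. We do not determine the optimal power of $\ln\ln n$.

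## Appendix A. Proofs for Section 3

Run a learner under two labelings $h,h'$, using the same instances and the same internal randomness. With probability $(1-\rho(h,h'))^n$ the labels coincide, and then so do the outputs. The triangle inequality gives the two-point bound
$$(1-\rho(h,h'))^n\,\rho_Q(h,h')\le R_n(h)+R_n(h'). \tag{5}$$

**Proof of Theorem 3.2.** The set in question is the union, over positive integers $K$, of
$$A_K=\{h:R_n(h)\le K\omega(1/n)\text{ for all }n\ge1\}.$$
Let $h,h'\in A_K$ and $t=\rho(h,h')$.

- If $t=0$, letting $n\to\infty$ in (5) gives $\rho_Q(h,h')=0$.
- If $0<t\le1/2$, take $n=\lceil1/t\rceil$. Then $(1-t)^n\ge1/8$, so $\rho_Q(h,h')\le16K\omega(t)$.
- If $t>1/2$, then $\rho_Q(h,h')\le1\le2^d\omega(t)$.

Hence $f=\rho_Q(\cdot,h_0)/(16K+2^d)$ satisfies (2) on $A_K$ for every $h_0$. By Theorem 5.1, each $A_K$ is thin. ∎

**Proof of Theorem 3.3.** If the discrepancy is zero, then $\rho_Q\le\rho^\gamma\le\omega(\rho)$ on $\mathcal H_r$. Theorem 5.1 with $f=\rho_Q(\cdot,h_0)$ shows that $\mathcal H_r$ is thin. ∎

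## Appendix B. Proofs for Section 4

**Proof of Theorem 4.2.** Put $\kappa=\prod_k(1-\theta_k)>0$. Every side of a level-$k$ box has length between $\frac\kappa22^{-k/d}$ and $2\cdot2^{-k/d}$.

The top corner of a box is also the top corner of its upper child. So $\varphi$ maps it to the right endpoint of the attached interval, and likewise maps the bottom corner to the left endpoint. The two rules defining $\varphi$ therefore agree at the ends of bridges. The interior of a bridge lies in a removed slab. Hence $\varphi$ is well defined, and it maps the part of $\Gamma$ in any box into the attached interval. Also,
$$\rho(h_z,h_{z'})=\|z-z'\|_1/d,\qquad\rho_Q(h_z,h_{z'})=|\varphi(z)-\varphi(z')|.$$

*VC dimension.* Suppose that $z,z'\in\Gamma$ satisfy $z_i<z_i'$ for $i=1,\dots,d$. Consider the deepest box containing both. Each point lies in the lower child, the interior of the bridge, or the upper child, and they are not in the same child. These three parts are ordered by the splitting coordinate. On them $\varphi$ is respectively at most, equal to, and at least the midpoint of the interval. Thus $\varphi(z)\le\varphi(z')$.

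A shattered set has at most one point on each segment $\{i\}\times(0,1)$. If it had $d+1$ points, the patterns $(1,0,\dots,0)$ and $(0,1,\dots,1)$ would contradict this monotonicity. Conversely, the level-$d$ boxes occupy all $2^d$ orthants around the center of the cube, so $(1,\frac12),\dots,(d,\frac12)$ are shattered.

*Modulus of continuity.* We claim that for integers $m\ge1$,
$$|\varphi(z)-\varphi(z')|>2^{-m}\quad\Longrightarrow\quad\|z-z'\|_\infty\ge c\,\theta_m2^{-m/d}. \tag{6}$$
The deepest box containing both points has some level $k<m$, and they are not both on its bridge. If they lie in different children, the slab between them has width at least $\frac\kappa2\theta_k2^{-k/d}$, which suffices.

Otherwise we may assume that $z$ is on the bridge and $z'$ is in a child. Let $y$ be the end of the bridge in that child. Since $\varphi(y)=\varphi(z)$, the point $z'$ lies outside the level-$m$ box containing $y$. That box occupies the corner $y$ of the child, so
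$$\|z'-y\|_\infty\ge\sigma:=\tfrac\kappa22^{-m/d}.$$
If $\|z-y\|_\infty\le\sigma/2$, then (6) follows. If not, note that the bridge has $\ell_\infty$-length at most $2\cdot2^{-k/d}$ and crosses the whole slab. The splitting coordinate of $z$ is then at distance at least $(\sigma/2)(\kappa\theta_k/4)$ from the child. This proves (6).

Let $\Lambda(t)=\ln(e/t)(\ln\ln(e^e/t))^2$, which is decreasing and at least $1$ on $(0,1]$. For $0<t\le1$ we deduce that
$$\rho(h,h')\le t\quad\Longrightarrow\quad\rho_Q(h,h')\le C\,t^d\Lambda(t)^d. \tag{7}$$
This is clear if $\rho_Q(h,h')\le t^d$. Otherwise choose $m$ with $2^{-m}<\rho_Q(h,h')\le2^{1-m}$. Then $m\le1+d\log_2(1/t)$, so $1/\theta_m\le C\Lambda(t)$. By (6), $2^{-m}\le C(t/\theta_m)^d$, and (7) follows.

*Connectedness.* Let $\Gamma_k$ be the union of the level-$k$ boxes and all earlier bridges. Passing to $\Gamma_{k+1}$ replaces each box by a connected subset containing its top and bottom corners. These are the only points at which earlier bridges meet the box. So the $\Gamma_k$ are decreasing compact connected sets, and their intersection $\Gamma$ is connected. By (7), $\mathcal H$ is connected under both pseudometrics. Its $\rho_Q$-diameter is $1$.

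*Part (a).* The $\rho$-diameter of $\mathcal H_r$ is at most $2r$. For $\gamma<d$ we have $Ct^d\Lambda(t)^d\le t^\gamma$ for all small $t$. Now apply (7).

*Part (b).* Let $h=h_z$ and $T=\rho(\hat h_n,h)$. If $T>t$, some source threshold of $\hat h_n$ is off by more than $t$. Then one of at most $2d$ intervals of length $t$ adjacent to the true thresholds contains no sample point. Hence $\Pr(T>t)\le2d\,e^{-nt/d}$. Applying (7) with $t=\max(T,1/n)$ gives
$$R_n(h)\le C\Lambda(1/n)^d\,\mathbb E\max(T,1/n)^d\le C\Lambda(1/n)^dn^{-d}.\qquad∎$$

**Proof of Corollary 4.3.** Necessity follows from Theorems 3.3 and 3.2, and sufficiency from Theorem 4.2. For (a), take the labeling $h_z$ with $z=0$. For any $r>0$, the space $\mathcal H_r$ contains all hypotheses indexed by a sufficiently deep box at the origin. They form a continuous family, by the connectedness argument above. ∎

**Proof of Proposition 4.4.** For $u_0<\dots<u_M$ we have $\sum_i\rho(h_{u_{i-1}},h_{u_i})\le b$. So every subset of the path contains a $t$-net of itself with at most $b/t+1$ elements.

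(a) Fix a classifier $g$ and $\varepsilon>0$, and put $f=\rho_Q(\cdot,g)$. Let
$$A_N=\{h_u:R_n(h_u)\le\varepsilon/n\text{ for all }n\ge N\}.$$
For $n\ge\max(N,2)$, inequality (5) shows that members of $A_N$ at $\rho$-distance at most $1/n$ are at $\rho_Q$-distance at most $8\varepsilon/n$. Hence $f(A_N)$ has outer measure at most $(bn+1)16\varepsilon/n\le32b\varepsilon$. Outer measure is continuous along increasing unions, so the same bound holds for $f(\bigcup_NA_N)$. This union contains the set in (a), and $\varepsilon$ is arbitrary.

(b) Let $\Delta$ be the discrepancy and $D=\rho_Q(h_0,h_1)$, which we may assume positive. The values $\rho_Q(h_u,h_0)$ cover $[0,D]$. A $t$-net with $t\le1$ therefore gives $D\le(2b/t)\cdot2(\Delta+t^\gamma)$. Take $t=(D/(8b))^{1/(\gamma-1)}$. ∎

## Appendix C. Proofs for Section 5

We use three standard properties of Poisson samples. The union of independent samples is a sample whose rate is the sum of the rates. Splitting $S_{2n}$ by fair coins gives two independent copies of $S_n$. For a nonnegative function $G$ and fresh points $X_1,\dots,X_i$ from $P_X$, the Mecke formula states that
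$$\mathbb E\sum_{T\subset S_n,\,|T|=i}G(T,S_n\setminus T)=\frac{n^i}{i!}\,\mathbb E\,G(\{X_1,\dots,X_i\},S_n). \tag{8}$$

For $W\subset\{0,1\}^S$ and $x\in S$, let $W_0,W_1\subset\{0,1\}^{S\setminus x}$ be the two sections of $W$. A set shattered by either section is shattered by $W$. A set shattered by both remains shattered after adding $x$. Hence $\mathrm{ex}(W)\ge\mathrm{ex}(W_0)+\mathrm{ex}(W_1)$. By induction, excess is nonnegative and does not increase under restriction to a subcube.

### C.1 Volume Inequalities

Let $q_i(W)$ be the number of $i$-dimensional subcubes contained in $W$. In particular, $q_1$ counts edges.

**Lemma C.1.** *If $W$ has VC dimension at most $d$, then $q_1(W)\le d|W|$, and for $y\ge0$,*
$$\sum_iq_i(W)y^i\le(1+y)^d|W|-\tfrac12\,y(1+y)^{d-1}|W|^{1-1/d}.$$

*Proof.* Shifting in coordinate $x$ replaces $(W_0,W_1)$ by $(W_0\cup W_1,W_0\cap W_1)$. It preserves $|W|$ and does not increase the VC dimension (Haussler, 1995).

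Shifting does not decrease any $q_i$. Indeed, cubes using direction $x$ correspond to cubes of $W_0\cap W_1$, which is unchanged. For the other cubes,
$$q_i(W_0)+q_i(W_1)\le q_i(W_0\cup W_1)+q_i(W_0\cap W_1).$$
After repeated shifting, we may assume that $W$ is a downward closed family of sets of size at most $d$. Counting cubes by their top vertices gives $q_1=\sum_{w\in W}|w|\le d|W|$ and $\sum_iq_iy^i=\sum_{w\in W}(1+y)^{|w|}$.

Suppose that $u$ members have size $d$ and $v$ members are smaller. The last sum is at most $(1+y)^d|W|-y(1+y)^{d-1}v$. The Loomis–Whitney (1949) inequality says that, for a finite set $E$ of $d$-tuples, $|E|^{d-1}$ is at most the product of the sizes of its $d$ projections that omit one coordinate. Apply it to all orderings of the members of size $d$:
$$(d!\,u)^{d-1}\le((d-1)!\,v)^d.$$
Since $d!\le d^d$, we get $v\ge u^{1-1/d}$. Hence $|W|^{1-1/d}\le u^{1-1/d}+v\le2v$. ∎

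**Lemma C.2.** $\ \mathbb E\big|B|_{S_{2n}}\big|^2\le16^dF_B(n)^2$.

*Proof.* Fix $S$ and write $Z(T)=|B|_T|$ for $T\subset S$. If $B|_T$ has $e_x$ edges in direction $x$, then $Z(T\setminus x)=Z(T)-e_x$ and $e_x\le Z(T)/2$. By Lemma C.1,
$$\sum_{x\in T}\ln\frac{Z(T)}{Z(T\setminus x)}\le\sum_{x\in T}\frac{2e_x}{Z(T)}\le2d.$$
Let $T_p$ retain each point of $S$ independently with probability $p$. The derivative of $\mathbb E\ln Z(T_p)$ is $1/p$ times the expectation of the left side at $T=T_p$. It is therefore at most $2d/p$. Integrating over $[1/2,1]$ gives $\ln Z(S)\le2d\ln2+\mathbb E\ln Z(T_{1/2})$.

The same holds for $S\setminus T_{1/2}$. Adding the two bounds and using Jensen's inequality,
$$Z(S)^2\le16^d\,\mathbb E\big[Z(T_{1/2})Z(S\setminus T_{1/2})\big].$$
Now average over $S=S_{2n}$, under which the two halves are independent. ∎

**Proof of Proposition 5.2.** An $i$-cube of $B|_S$ with set of directions $T$ corresponds to a cell of $S\setminus T$ that shatters $T$. Let $\nu_i$ be the expected number of cells of $S_n$ that shatter $i$ fresh points. By (8),
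$$\mathbb E\,q_i(B|_{S_n})=\frac{n^i}{i!}\nu_i,\qquad\mathbb E\sum_U\mathrm{sh}(U|_{S_s'})=\sum_i\frac{s^i}{i!}\nu_i.$$
Also $\mathbb E\sum_U|U|_{S_s'}|=F_B(n+s)$. Put $y=s/n$, $Z=|B|_{S_n}|$ and $F=F_B(n)$. Lemma C.1 gives
$$F_B(n+s)+\mathbb E\sum_U\mathrm{ex}(U|_{S_s'})\le(1+y)^dF-\tfrac12y(1+y)^{d-1}\,\mathbb EZ^{1-1/d}.$$
Dropping the last term proves (3).

By Hölder's inequality, $F^{d+1}\le(\mathbb EZ^{1-1/d})^d\,\mathbb EZ^2$. Lemma C.2 implies $\mathbb EZ^2\le16^dF^2$, so $\mathbb EZ^{1-1/d}\ge F^{1-1/d}/16$. Taking $s=n$ yields
$$F_B(2n)\le2^dF\,(1-F^{-1/d}/64).$$
Take $d$-th roots, use $(1-x)^{1/d}\le1-x/d$, and divide by $2n$. This proves (4). ∎

### C.2 Cells and Gaps

Part (a) of the next lemma is the usual ghost sample argument. Part (b) is the argument of Haussler (1995).

**Lemma C.3.** *(a) For $\tau\ge8$, the expected number of cells of $S_n$ with diameter greater than $\tau/n$ is at most $2\cdot16^dF_B(n)^2\,2^{-\tau/2}$.*

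*(b) If the members of $B$ are pairwise at least $\delta>0$ apart, then $F_B(n)\ge(1-\frac{2d}{n\delta})|B|$.*

*Proof.* (a) In each such cell, choose two members more than $\tau/n$ apart. By Chebyshev's inequality, with probability at least $1/2$ they differ on at least $\tau/2$ points of an independent sample $S_n'$. In that case they give a pair of traces on $S_n\cup S_n'$ with at least $\tau/2$ differences, all in $S_n'$. Different cells give different pairs. Given the union, a fixed pair has this property with probability at most $2^{-\tau/2}$. Lemma C.2 bounds the expected number of pairs.

(b) Weight each trace by the size of its cell. Apply the bound $q_1(W)\le d|W|$ to the traces of weight at least $i$, and sum over $i\geq1$. This shows that the sum over edges of the smaller endpoint weight is at most $d|B|$.

Let a fresh point split a cell $U$ into $U_0,U_1$. The expectation of $|U_0||U_1|$ over that point is at least $\delta\binom{|U|}2$. By (8),
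$$d|B|\ge n\,\mathbb E\sum_U\min(|U_0|,|U_1|)\ge n\,\mathbb E\sum_U\frac{|U_0||U_1|}{|U|}\ge\frac{n\delta}2\big(|B|-F_B(n)\big).\qquad∎$$

A pair $(h,h')$ in a finite class $U$ is a *gap* of $U$, of *length* $t=\rho(h,h')>0$, if every $g\in U$ is more than $2t/3$ away from at least one of $h,h'$. It remains a gap of any subclass that contains both members.

**Lemma C.4.** *There is an absolute constant $C_0$ with the following property. If $U$ has a gap of length $t$ and $st\ge C_0\ln(2F_U(2s))$, then $\mathbb E\,\mathrm{ex}(U|_{S_s})\ge st/40$.*

*Proof.* Let $(h,h')$ be the gap and $m=st$. Let $N(g,g')$ count the points of $S_s$ at which $g\ne g'$. Consider the event that

1. $N(h,h')\le1.1m$, and
2. $N(g,g')\ge0.6m$ whenever $g\in U$, $g'\in\{h,h'\}$ and $\rho(g,g')>2t/3$.

The first condition fails with probability at most $100/m$, by Chebyshev's inequality.

Suppose that the second fails for some pair. For large $m$, that pair has count $N'\ge0.65m$ on an independent copy of $S_s$ with probability at least $1/2$. Then $N<0.48(N+N')$ and $N+N'\ge0.65m$. Given the union of the two samples, Hoeffding's inequality bounds the probability of these two inequalities by $e^{-m/2000}$ for each trace of $g$ and each $g'$. So the second condition fails with probability at most $4F_U(2s)e^{-m/2000}$. For large $C_0$, the event has probability at least $1/2$.

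On this event, restrict $U|_{S_s}$ to the subcube of traces that agree with $h$ wherever $h=h'$. Identify each such trace with the set on which it differs from $h$. These traces satisfy $N(g,h)+N(g,h')=N(h,h')$. By the gap property, each set has size at most $0.5m$ or at least $0.6m$. The trace of $h$ is the empty set. The trace of $h'$ is the full set, of size at least $0.6m$.

A maximal chain in this family therefore has consecutive members $u\subset v$ with $|v\setminus u|\ge0.1m$. By maximality, the subcube between $u$ and $v$ contains no other trace. These two traces shatter the empty set and every singleton of $v\setminus u$. Hence $\mathrm{ex}(U|_{S_s})\ge0.1m-1\ge m/20$ on the event. ∎

**Proof of Proposition 5.3.** Let $\tau=C_1\ln k$, where $C_1=C_1(d)$ is a large constant. For $0\le l\le j$, put
$$t_l=(2/3)^l\,\tau/n,\qquad s_l=\tau/t_l=(3/2)^ln,\qquad p_l=1/(4t_l).$$
Since $V_B$ is nonincreasing,
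$$F_B(2s_l)\le(2s_l/n)^dk^{2d+3}\le k^{C_2}, \tag{9}$$
where $C_2$ depends on $d$ but not on $C_1$. For large $k$ we have $33dt_0\le1$ and $t_j\ge n^{-2}$. Thus $\omega(33dt_l)\le Ck^dt_l^d$ for all $l\le j$.

*Wide cells.* By Lemma C.3(a), cells of diameter greater than $t_0$ contribute at most
$$Ck^{4d+6}\,2^{-\tau/2}\,k^{2d+2}n^{-d}$$
to $\mathrm{Osc}_B(n)$. For large $C_1$ this is at most $\frac12k^{-2}n^{-d}\le\frac12k^{-2}V_B(n)$.

*Reduction to gaps.* Say that a gap has level $l$ if its length lies in $(t_{l+1},t_l]$. For each cell $U$ and each $l<j$, choose a maximal family of level-$l$ gaps of $U$ whose first members are pairwise more than $32dt_l$ apart. Let $M_l(U)$ be its size. Both members of any level-$l$ gap are within $33dt_l$ of a single chosen first member.

Let $U$ have diameter at most $t_0$, and start from a pair that attains $\mathrm{osc}(U)$. In each of $j$ rounds, split every current pair that is not a gap by inserting a member of $U$ whose distances to both ends are at most $2/3$ of the pair's length. The result is a chain of at most $2^j$ pairs. Each has length at most $t_j$ or is a gap of some level $l<j$.

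The intervals between the $f$-values of these pairs cover an interval of length $\mathrm{osc}(U)$. Those coming from level-$l$ gaps lie in $M_l(U)$ intervals of radius $\omega(33dt_l)$. Hence
$$\mathrm{osc}(U)\le Ck^d\Big(2^jt_j^d+\sum_{l<j}M_l(U)\,t_l^d\Big). \tag{10}$$
Since $d\ge2$,
$$2^jt_j^d\le(8/9)^j\tau^dn^{-d}\le k^{-d-3}\tau^dn^{-d}.$$
Summed over cells, the first term of (10) therefore has expectation at most $\frac12k^{-2}V_B(n)$ for large $k$.

*Counting gaps.* Fix $l<j$, condition on $S_n$, and add an independent sample of rate $p_l$. By Lemma C.3(b), the chosen first members in $U$ occupy at least $\frac34M_l(U)$ subcells on average. The two members of a chosen gap are separated with probability at most $p_lt_l=1/4$. So on average at least $M_l(U)/2$ subcells of $U$ contain a level-$l$ gap.

The length $t$ of such a gap satisfies $s_lt\ge2\tau/3$. By (9), Lemma C.4 applies to its subcell at rate $s_l$ if $C_1$ is large. It gives expected excess at least $\tau/60$. Now use (3) with the rates $n+p_l$ and $s_l$, whose sum is at most $3s_l$:
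$$\frac\tau{120}\,\mathbb E\sum_UM_l(U)\le(3s_l)^d\,\delta_l,\qquad\delta_l:=V_B(n+p_l)-V_B(n+p_l+s_l).$$
Thus $t_l^d\,\mathbb E\sum_UM_l(U)\le C\tau^{d-1}\delta_l$.

The interval $[n+p_l,\,n+p_l+s_l]$ lies in both $[n,2^jn]$ and $[s_l/(4\tau),3s_l]$. Since the $s_l$ grow geometrically, each point lies in at most $C\ln\tau$ of these intervals. By monotonicity of $V_B$,
$$\sum_{l<j}\delta_l\le C\ln\tau\,\big(V_B(n)-V_B(2^jn)\big).$$

*Conclusion.* Combining the three contributions,
$$\mathrm{Osc}_B(n)\le Ck^d(\ln k)^{d-1}(\ln\ln k)\big(V_B(n)-V_B(2^jn)\big)+k^{-2}V_B(n).$$
Multiply by $\eta_k^d\le1$. The first coefficient becomes $C/(\ln k\,(\ln\ln k)^{d-1})$, which is at most $1/(j+1)$ for large $k$. ∎

### C.3 Proof of Theorem 5.1

We first record how volume behaves under cutting. For any finite $B\subset A$ and $\ell>0$, there is a partition of $B$ into nonempty parts $B'$ with $\mathrm{osc}(B')\le\ell$ and
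$$\sum_{B'}V_{B'}(n)\le V_B(n)+\frac{\mathrm{Osc}_B(n)}{\ell n^d}. \tag{11}$$
To see this, cut the range of $f$ by a uniformly shifted grid of spacing $\ell$. A cell $U$ meets at most $1+\mathrm{osc}(U)/\ell$ parts on average. So some shift satisfies (11).

By (2), $f(A)$ has diameter at most $1$. Suppose that it has outer measure $\alpha>0$. Fix $L\ge1$ with $L^d\alpha/2>e$, and let $k_0$ be sufficiently large in terms of $d$ and $L$. Put $\varepsilon_k=\eta_k/(512d)$. Since $\sum\varepsilon_k=\infty$, there is a least $k_1$ with $\sum_{k_0\le k<k_1}\varepsilon_k\ge L$. For $k\ge k_0$, let
$$a_k=\sum_{k\le i<k_1}\varepsilon_i\le L+1.$$

Choose a maximal $A_0\subset A$ whose $f$-values are pairwise at least $2^{-dk_1}$ apart. This set is finite. For $B\subset A_0$, put $\mu(B)=2^{-dk_1}|B|$. Maximality gives $\mu(A_0)\ge\alpha/2$. Separation gives
$$\mu(B)\le2\ell\qquad\text{whenever }\mathrm{osc}(B)\le\ell\text{ and }\ell\ge2^{-dk_1}. \tag{12}$$

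We claim that
$$V_B(2^k)\ge a_k^d\,\mu(B)\qquad\text{for all nonempty }B\subset A_0\text{ and all }k\ge k_0. \tag{13}$$
This is trivial for $k\ge k_1$, where $a_k=0$. Fix $k_0\le k<k_1$ and assume (13) for all larger indices. Write $n=2^k$, $\varepsilon=\varepsilon_k$ and $a=a_k+\varepsilon=a_{k+1}+2\varepsilon$. We treat sets of increasing oscillation in three steps.

*Step 1: if $\mathrm{osc}(B)\le(\eta_kn)^{-d}$, then $V_B(n)\ge(a+2\varepsilon)^d\mu(B)$.*

By (12), $1/n\ge\eta_k\,\mu(B)^{1/d}/2$. Inequality (4) and the induction hypothesis give
$$V_B(n)^{1/d}\ge\Big(a_{k+1}+\frac{\eta_k}{128d}\Big)\mu(B)^{1/d}=(a+2\varepsilon)\,\mu(B)^{1/d}.$$

*Step 2: if $\mathrm{osc}(B)\le k^{2d+2}n^{-d}$, then $V_B(n)\ge a^d\mu(B)$.*

Suppose instead that $V_B(n)<a^d\mu(B)$. By (12), $F_B(n)\le2(L+2)^dk^{2d+2}\le k^{2d+3}$, so Proposition 5.3 applies. The sequence $\varepsilon_i$ decreases, so $a-a_{k+j}\le(j+1)\varepsilon$. By the induction hypothesis,
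$$V_B(n)-V_B(2^jn)\le(a^d-a_{k+j}^d)\,\mu(B)\le d\,a^{d-1}(j+1)\,\varepsilon\,\mu(B).$$
Apply (11) with $\ell=(\eta_kn)^{-d}$. Bound its left side by Step 1 and its right side by Proposition 5.3. After dividing by $\mu(B)$,
$$(a+2\varepsilon)^d\le(1+k^{-2})\,a^d+d\,a^{d-1}\varepsilon.$$
The left side is at least $a^d+2da^{d-1}\varepsilon$. Hence $d\varepsilon_k\le(L+2)k^{-2}$, which is false for large $k_0$.

*Step 3: every nonempty $B\subset A_0$ satisfies $V_B(n)\ge a_k^d\mu(B)$.*

By monotonicity,
$$V_B(n)\le V_B(1)\le\mathbb E\,2^{|S_1|}=e. \tag{14}$$
Use Lemma C.3(a) with $\tau=6dk$. The expected number of cells of diameter greater than $6dk/n$ is at most $Cn^{-d}$, and each has oscillation at most $1$. Every other cell has oscillation at most $\omega(6dk/n)\le Ck^{2d}n^{-d}$. Since $V_B(n)\ge n^{-d}$, it follows that $\mathrm{Osc}_B(n)\le Ck^{2d}V_B(n)$.

Apply (11) with $\ell=k^{2d+2}n^{-d}$, and use Step 2 on each part:
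$$a^d\mu(B)\le(1+Ck^{-2})\,V_B(n).$$
For large $k_0$ we have $(a/a_k)^d\ge1+\varepsilon_k/(L+1)\ge1+Ck^{-2}$. This completes Step 3 and proves (13).

Finally, take $B=A_0$ and $k=k_0$ in (13) and (14):
$$e<L^d\alpha/2\le V_{A_0}(2^{k_0})\le e.$$
This contradiction shows that $f(A)$ has measure zero. ∎
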